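\documentclass[10pt,conference,letterpaper]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}
\usepackage{enumitem}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\begin{document}

\title{Anchored First Fit (AFF): Asymptotically Tight Wait-Time Bounds for Dynamic VM Scheduling in Multi-NUMA Environments}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the Dynamic VM Allocation problem in Multi-NUMA PM (DVAMP), virtual machines (VMs) with unknown lifetimes in $[1,\mu]$ must be started in arrival order on $m$ physical machines, each with two NUMA nodes. Chan et al.\ showed that the optimality gap in total wait time of a greedy online algorithm, divided by the total time-resource of the requests, can approach $\frac{m-1}{2m-1}(\mu-1)$. We show that this ratio is unbounded and determine its growth with the number $n$ of requests. We assume $m\ge2$ and that the threshold for splitting a VM is at most the capacity of a node; the number of resources is arbitrary. For $n\ge18m$, the best worst-case ratio is $\Theta(n\mu/m)$ among greedy algorithms and $\Theta(n/m)$ among all online algorithms, with or without randomization. For greedy algorithms we also find the leading constant. For a fixed threshold and $n\to\infty$, the best ratio is $n(\mu/\kappa+O(1))$, where $\kappa=m$ if there is one resource and the threshold is below the node capacity, and $\kappa=m-\frac14$ otherwise. This value is attained by Anchored First Fit, a deterministic algorithm that is given $\mu$.
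\end{abstract}

\section{Introduction}

A cloud provider with a fixed set of physical machines (PMs) has to queue a virtual machine (VM) request when no machine has room for it. The length of the queue depends on earlier placements, which were made without knowing how long each VM would run. On servers with a Non-Uniform Memory Access (NUMA) architecture the placements interact further, because a small VM occupies one NUMA node while a large VM needs room on both nodes of a PM.

Chan, Cheng, Zhu, Gao and Chen~\cite{spane} formalized this setting as the Dynamic VM Allocation problem in Multi-NUMA PM (DVAMP). Let $ON$ and $OPT$ be the total wait times of an online algorithm and of the offline optimum, let $TR$ be the total time-resource of the request set $V$, and let lifetimes lie in $[1,\mu]$. An algorithm is greedy if it starts the next VM as soon as that VM fits. For deterministic greedy algorithms on $m$ PMs with one resource, they proved
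\begin{equation}
\sup_V\frac{ON-OPT}{TR}\ \ge\ \frac{m-1}{2m-1}(\mu-1).
\label{eq:old}
\end{equation}
They describe this bound as tight, but give no upper bound. We know of no later improvement.

The bound is not tight. DVAMP requires VMs to start in arrival order, so a VM that cannot start delays every request behind it. As a result, the left side of~\eqref{eq:old} is infinite for $m\ge2$. The questions that remain are how the ratio grows with the number $n$ of requests, which placement rule makes it smallest, and whether a scheduler gains by not being greedy.

\textbf{Contributions.} We answer these questions for $m\ge2$, any number of resources, and any splitting threshold up to the capacity of a node. Theorem~\ref{thm:main} is the precise statement.
\begin{enumerate}[label=\arabic*), left=0pt]
\item A lower bound of $(1-o(1))\,n(\mu-1)/\kappa$, as $n\to\infty$, for every greedy online algorithm, including randomized ones. Here $\kappa$ is $m$ or $m-\frac14$, as specified in~\eqref{eq:kappa}. For $\mu\ge4$ and $n\ge18m$, a bound of $\Omega(n\mu/m)$ holds even for greedy schedules chosen with full knowledge of the future. Section~\ref{sec:lower} gives the constructions.

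\item Anchored First Fit (AFF), a deterministic greedy algorithm that is given $\mu$ and has ratio at most $n(\mu/\kappa+O(1))$. The $O(1)$ term depends only on the splitting threshold, so $1/\kappa$ is the exact coefficient of $n\mu$. See Section~\ref{sec:alg}.

\item A separation between greedy and general algorithms. Reserving half of the PMs for large VMs gives ratio $O(n/m)$ for every $\mu$. For $n\ge18m$ no online algorithm is better by more than a constant factor, so being greedy costs a factor $\Theta(\mu)$. See Sections~\ref{sec:lower-all} and~\ref{sec:pool}.

\item A worst-case evaluation of the two heuristics tested in~\cite{spane}. For large $n$ and $\mu\ge3$, First Fit has ratio $\Theta(n\mu/m)$ and Balance Fit has ratio $\Theta(n\mu)$. See Section~\ref{sec:eval}.
\end{enumerate}

\section{Problem Statement and Math Formulation}
\label{sec:model}
This section recalls the model of~\cite{spane}, with the normalization used in its analysis, and states the main result.

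\subsection{System Model}

\begin{definition}[VM Requests]
A request set is a sequence $V=(v_1,v_2,\dots)$. Request $v_j$ has an arrival time $at_j\ge0$, nondecreasing in $j$, a lifetime $lt_j\in[1,\mu]$, and demands $r_j^1,\dots,r_j^D\ge0$. Its \emph{size} is $s_j=\sum_d r_j^d>0$. We identify a VM with its index and write
\[
TR=\sum_j s_j\,lt_j,\qquad S=\sum_j s_j\le TR .
\]
\end{definition}

\begin{definition}[Server Infrastructure]
There are $m\ge2$ PMs $p_1,\dots,p_m$. Each has two nodes, numbered $0$ and $1$, with capacity $\frac12$ in every resource. Fix a threshold $c\in(0,\frac12]$. If $r_j^1\ge c$, then $v_j$ is \emph{split} ($div_j=1$) and puts half of its demand on each node of one PM. Otherwise it is \emph{unsplit} ($div_j=0$) and puts all of its demand on one node. Every VM is assumed to fit on an empty PM.
\end{definition}

\begin{definition}[Schedule]
A schedule gives each VM a location and a start time $st_j\ge\max\{at_j,st_{j-1}\}$, where $st_0=0$. The VM is active at that location during $[st_j,st_j+lt_j)$, and capacities must hold at all times. The total wait time is $\sum_j(st_j-at_j)$, and $OPT$ is its minimum. A schedule is \emph{greedy} if every $st_j$ is the earliest time, no less than $\max\{at_j,st_{j-1}\}$, at which $v_j$ fits somewhere.
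\end{definition}

\begin{remark}
The orders of arrival and start times are written as strict inequalities in~\cite{spane}, but the instance behind~\eqref{eq:old} has simultaneous arrivals and starts. We allow ties in the same way.
\end{remark}

\subsection{Online Algorithms and the Optimality Gap}

An online algorithm knows $m$, $D$, $c$ and $\mu$. It learns the demands of a VM on arrival and its lifetime only on departure. Our lower bounds let it inspect the whole queue. Our algorithms inspect only the first waiting request, as in~\cite{spane}.

\begin{definition}[Gap Ratio]
For an online algorithm $A$ with total wait time $ON$, let
\[
\rho_A(n)=\sup_{1\le|V|\le n}\frac{\mathbb E[ON]-OPT}{TR},
\]
where $V$ is fixed before $A$ makes any random choice. Let $G(n)$ be the infimum of $\rho_A(n)$ over greedy online algorithms, and $H(n)$ the infimum over all online algorithms.
\end{definition}

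The left side of~\eqref{eq:old} is $\sup_n\rho_A(n)$. Define
\begin{equation}
\kappa=\begin{cases}m,& D=1\text{ and }c<\frac12,\\ m-\frac14,&\text{otherwise.}\end{cases}
\label{eq:kappa}
\end{equation}
The second case occurs exactly when an unsplit VM can come arbitrarily close to filling a node. Put $\theta=\min\{\frac1{20},c,\frac12-c\}$ in the first case and $\theta=\min\{\frac1{20},c\}$ in the second.

\begin{theorem}[Main Result]
\label{thm:main}
Let $m\ge2$, $D\ge1$, $\mu\ge1$ and $0<c\le\frac12$.
\begin{enumerate}[label=(\alph*), left=0pt]
\item The greedy ratio satisfies
\begin{align*}
\liminf_{n\to\infty}\frac{G(n)}n&\ge\frac{\mu-1}{\kappa},\\
\sup_n\frac{G(n)}n&\le\min\Big\{\frac\mu\kappa+\frac1\theta,\ \frac{\mu+1+1/c}{m-1}\Big\}.
\end{align*}
\item For $n\ge18m$, $\ \dfrac{n\mu}{40m}\le G(n)\le\dfrac{12n\mu}{m}$.
\item For $n\ge18m$, $\ \dfrac{n}{10m}\le H(n)\le\dfrac{12n}{m}$.
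\end{enumerate}
All upper bounds are achieved by deterministic algorithms.
\end{theorem}

\begin{remark}
The two bounds in (a) differ by at most $1+1/\theta$. For $\mu\ge2$ and fixed $c$, their quotient is $1+O(\mu^{-1/2})$ uniformly in $m$ and $D$. To see this, use the first term of the minimum when $m\le\sqrt\mu$ and the second term otherwise.
\end{remark}

\section{Performance of Online Algorithms}
\label{sec:lower}
This section proves the lower bounds. Unless stated otherwise, a VM in a construction demands only resource~1, so the constructions apply to every $D$. Such a VM of size greater than $\frac12$ is split, and no two of these share a PM. A batch of \emph{probes} is a group of equal unsplit VMs with lifetime $1$ and a prescribed tiny total size. Probes add almost nothing to $TR$, but each of them waits for the VMs ahead of it. For randomized algorithms we average over a random instance, following Yao~\cite{yao}.

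\subsection{Greedy Online Algorithms}

As in~\cite{spane,li2014,kamali}, we begin with many identical small VMs, a few of which live long. We send only slightly more than $m-1$ PMs can hold, and we choose the long ones at random.

Let $g$ be a large integer and $\delta=1/(2g^3)$. At time $0$, release
\[
M=2g^3(m-1)+g^2
\]
VMs of size $\delta$, called \emph{fillers}. A uniformly random set of $g^2$ fillers has lifetime $\mu$, and the rest have lifetime $1$. For large $g$ the fillers are unsplit. They contribute $m-1+\mu/(2g)$ to $TR$.

A node holds exactly $g^3$ fillers and $M\le2mg^3$, so a greedy algorithm starts all of them at time $0$. Every PM receives at least $g^2$ fillers, since the other PMs hold at most $2g^3(m-1)$. The placement is independent of the lifetimes. Hence the event $\mathcal E$ that every PM receives a long filler satisfies
\begin{equation}
\Pr[\mathcal E]\ge1-m\Big(1-\frac{g^2}{M}\Big)^{g^2}\ge1-m\exp\Big(-\frac{g}{2m}\Big).
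\label{eq:event}
\end{equation}
An offline schedule can start all fillers at time $0$ with the long ones on node $0$ of $p_1$. At time $1$ that node has utilization at most $1/(2g)$, and every other node is empty.

\begin{theorem}
\label{thm:greedy}
Every greedy online algorithm $A$, possibly randomized, satisfies $\liminf_{n\to\infty}\rho_A(n)/n\ge(\mu-1)/\kappa$. This remains true if only instances with $OPT=0$ are allowed.
\end{theorem}

\begin{proof}
We may assume $\mu>1$. We extend the fillers to an instance with $n$ requests that ends with $N$ probes of total size $\delta$. The number $n-N$ depends only on $g$ and $m$.

\emph{Case $\kappa=m$.} At time $1$, release a VM of size $1$ and lifetime $1$, followed by the probes. Offline, the VM goes to $p_2$ and the probes go to node $0$ of $p_1$, so $OPT=0$. On $\mathcal E$, algorithm $A$ cannot start this VM before time $\mu$, so $ON\ge N(\mu-1)$. As $g\to\infty$, $TR\to m=\kappa$.

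\emph{Case $\kappa=m-\frac14$.} Let $d^*=1$ if $c=\frac12$, and $d^*=2$ otherwise. Release the following in order:
\begin{itemize}
\item $m$ large VMs of size $1-\delta$ and lifetime $1$, the first $m-1$ at time $1$ and the last at time $2$;
\item at time $2$, $2m$ small VMs with lifetime $\mu$ and demand $\delta/2$ in each resource of the set $\{1,d^*\}$;
\item at time $2$, a VM $z$ with lifetime $1$ and demand $\frac12-\frac\delta4$ in resource $d^*$ only, followed by the probes.
\end{itemize}
The choice of $d^*$ makes $z$ unsplit. Offline, the first $m-1$ large VMs run on $p_2,\dots,p_m$ during $[1,2)$. At time $2$ the last large VM goes to $p_2$, the small VMs and probes go to node $0$ of $p_1$, and $z$ goes to node $1$ of $p_1$. This is feasible for large $g$, so $OPT=0$.

On $\mathcal E$, no large VM fits before time $\mu$, when the cluster becomes empty. So $A$ starts the first $m-1$ large VMs at time $\mu$ and the last at $t_1=\max\{\mu,2\}<\mu+1$. Every node then has exactly $\delta/2$ of resource~1 free. Being greedy, $A$ starts one small VM on each node at time $t_1$. Now $z$ fits nowhere before $t_1+\mu\ge2\mu$, so $ON\ge2N(\mu-1)$. As $g\to\infty$,
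\[
TR\to(m-1)+m+\tfrac12=2\kappa .
\]

In both cases $TR$ depends neither on $N$ nor on the set of long fillers. For some fixed choice of that set, $\mathbb E[ON]$ is at least its average over all choices. Apply~\eqref{eq:event}, let $n\to\infty$, and then let $g\to\infty$.
\end{proof}

The learned policies of~\cite{spane} start each VM at the earliest feasible time, so Theorem~\ref{thm:greedy} applies to them however they are trained.

\subsection{Greedy Schedules with Full Information}

The next construction uses no probes and hides no information. It shows that the loss comes from the greedy rule itself. Forcing small long-lived items into the gaps of nearly full bins is a device from lower bounds for Any Fit packing~\cite{li2016,murhekar}. We repeat it with shrinking gaps, so that each round blocks the next.

\begin{theorem}
\label{thm:offline}
Let $\mu\ge4$, $n\ge18m$ and $0<\varepsilon\le\min\{\frac1{24},\frac c2\}$. There is an instance with at most $n$ VMs, all of size at least $\varepsilon$, on which the total wait time $ON$ of every greedy schedule satisfies
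\[
\frac{ON-OPT}{TR}\ge\frac{n\mu}{8m(1+4\varepsilon\mu)} .
\]
\end{theorem}

\begin{proof}
Let $K=\lfloor n/(3m)\rfloor$ and choose $2\varepsilon>\delta_1>\dots>\delta_K\ge\varepsilon$. All VMs arrive at time $0$, in $K$ rounds. Round $i$ has $m$ large VMs of size $1-2\delta_i$ and lifetime $1$, followed by $2m$ small VMs of size $\delta_i$ and lifetime $\mu$. Thus $TR\le Km(1+4\varepsilon\mu)$.

Suppose a greedy schedule begins round $i$ on an empty cluster. The large VMs go to distinct PMs, and the small VMs start at the same time, one on each node. Since $\delta_{i+1}<\delta_i$, the next large VM fits only after $\mu$ time units, when the cluster is empty again. By induction round $i$ starts at $(i-1)\mu$, and $ON=\frac32m\mu K(K-1)$.

For the offline schedule, let $T_i=(i-1)\mu/2$. Run the large VMs of round $i$ on $\lceil m/2\rceil$ of the PMs in two batches, at times $T_i$ and $T_i+1$. They finish by $T_{i+1}$. Start the small VMs at $T_i+1$ on the other PMs, at most three per node, which is possible because $6\lfloor m/2\rfloor\ge2m$. Small VMs of at most two rounds are active together, so they use at most $12\varepsilon\le\frac12$ of a node. Therefore $OPT\le\frac34m\mu K(K-1)+3mK$. Since $\mu\ge4$,
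\[
ON-OPT\ge\tfrac34m\mu K(K-2).
\]
Finally, $3(K-2)\ge n/m-9\ge n/(2m)$.
\end{proof}

\subsection{Arbitrary Online Algorithms}
\label{sec:lower-all}

Even when all lifetimes are equal, an algorithm has to commit to a placement before it sees later arrivals.

\begin{theorem}
\label{thm:all}
For $n\ge m+6$, every online algorithm $A$, possibly randomized, satisfies $\rho_A(n)\ge(n-m-5)/(8m)$.
\end{theorem}

\begin{proof}
Let $0<\delta<\min\{c,\frac1{10}\}$ and $N=\lfloor(n-m-4)/2\rfloor$. All lifetimes are $1$. At time $0$, release four small VMs of size $\delta$ and then $N$ probes. At time $\frac12$, release $m$ large VMs and then $N$ more probes. The $2N$ probes have total size $\delta/2$. There are two instances:
\begin{itemize}
\item in $V_1$, one large VM has size $1-5\delta$;
\item in $V_2$, two large VMs have size $1-3\delta$.
\end{itemize}
All other large VMs have size $1-\delta$. In both instances $TR\le m$.

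Beside a large VM of size $1-\delta$, $1-3\delta$ or $1-5\delta$, a node has room for zero, one or two small VMs respectively, with $\delta/2$ to spare. Hence $OPT=0$ in both instances. Moreover, all small and large VMs can be active together in $V_1$ only if the small VMs share one PM, and in $V_2$ only if they occupy two PMs.

Fix the random choices of $A$. Before time $\frac12$ it acts identically on the two instances. If it has not started all four small VMs before then, each of the first $N$ probes waits at least $\frac12$. Otherwise its placement violates the condition above for one of the instances. On that instance the last large VM cannot start before time $1$, because nothing departs earlier, so each of the last $N$ probes waits at least $\frac12$. In either case the wait times on $V_1$ and $V_2$ sum to at least $N/2$. Taking expectations, one instance has $\mathbb E[ON]\ge N/4\ge(n-m-5)/8$.
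\end{proof}

If the ratio of the longest to the shortest lifetime must be exactly $\mu$, give the last probe lifetime $\mu$ and a small enough size. The proof is unchanged.

\section{Scheduling Algorithms}
\label{sec:alg}

\subsection{Blocked Time}

The \emph{load} of a node is its utilization summed over all resources. The load of a PM is the sum over its two nodes. The load $L(t)$ of the cluster is the total size of the VMs active at time $t$, so $\int L(t)\,dt=TR$.

Call $v_j$ the \emph{head} during $[\max\{at_j,st_{j-1}\},st_j)$. These intervals are disjoint. A time is \emph{blocked} if some VM is the head, and $B$ is the total length of blocked time. If any VM is waiting at time $t$, then the first VM not yet started is the head at $t$. Hence no VM waits longer than $B$, and for $|V|\le n$,
\begin{equation}
\frac{ON-OPT}{TR}\le n\cdot\frac B{TR}.
\label{eq:block}
\end{equation}

We use three facts about a greedy schedule in which $w$ is the head at time $t$. First, $w$ fits nowhere at $t$, so no PM is empty. Second, $L$ does not increase on $[t,st_w)$. Third, all VMs preceding $w$ have departed by $t+\mu$, so $st_w\le t+\mu$.

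\subsection{Anchored First Fit}

Fix an order of the PMs and of the two nodes within each PM, and list the $2m$ nodes PM by PM. \emph{First Fit} is the greedy rule that puts an unsplit VM on the first node that can take it, and a split VM on the first such PM.

First Fit puts a tiny VM on the last PM only when the other $m-1$ PMs are nearly full. A long delay in a nearly empty cluster therefore takes requests of total size about $m-1$, together with one large VM that gets blocked. However, once that VM starts, it can count towards the $m-1$ units needed for the next delay. AFF prevents this by moving the VM's PM to the end of the order. It does so sparingly, because each change of order discards what is known about how the running VMs were placed.

Call a blocked time $t$ \emph{light} if $L(t)<\theta$.

\begin{definition}[Anchored First Fit]
AFF divides the request sequence into phases. A phase has an order, a time $\tau$, and an \emph{anchor}, which is the last VM of the previous phase. The first phase has an arbitrary order, $\tau=0$, and no anchor. Each VM $w$ is handled as follows.
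\begin{enumerate}[label=\arabic*), left=0pt]
\item Start $w$ by First Fit in the current order.
\item Call $w$ \emph{critical} if it was the head at some light time $t\ge\tau$. In that case let $b_w$ be the first such time and $\beta_w=st_w-b_w$.
\item End the phase with $w$ if $w$ is critical and either $\beta_w\ge\mu/(4\kappa)$ or $w$ is the second critical VM of the phase.
\item If the phase ends, set $\tau=b_w+\mu$ and move the PM of $w$ to the end of the order. If $w$ is unsplit, also make its node the last node of that PM.
\end{enumerate}
\end{definition}

Everything in Steps 2--4 is known at time $st_w$, so AFF is a deterministic greedy online algorithm.

\subsection{Analysis of Anchored First Fit}

For a critical VM $w$, all of $[b_w,st_w)$ is light. Let $x_w<\theta$ be the minimum of $L$ on this interval, and define the potential
\[
\Phi(w)=x_w+(m-\kappa)\,div_w\ \ge0 .
\]
For the missing anchor of the first phase, set $x$, $div$ and $\Phi$ to zero.

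\begin{lemma}
\label{lem:crit}
Let $w$ be critical.
\begin{enumerate}[label=(\roman*), left=0pt]
\item If $\kappa=m$, then $w$ is split.
\item $s_w\ge\frac12+\Phi(w)-3\theta>\frac14$.
\item The VMs that precede $w$ and are active at some time $t\ge st_w$ have total size at most $x_w$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Here $D=1$, so an unsplit VM has size less than $c\le\frac12-\theta$ and fits on any node at a light time.

(ii) At a time of load $x_w$, the VM $w$ does not fit. So $s_w>1-2x_w$ if $w$ is split, and $s_w>\frac12-x_w$ if it is unsplit. Since $m-\kappa\le\frac14$, both give $s_w\ge\frac12+\Phi(w)-3x_w$. Now use $x_w<\theta\le\frac1{20}$.

(iii) These VMs started no later than $b_w$, so they are all active throughout $[b_w,st_w)$.
\end{proof}

Let $F(w)$ be the total size of the VMs of $w$'s phase up to and including $w$. The anchor belongs to the previous phase and is not counted.

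\begin{lemma}
\label{lem:vol}
If $w$ is critical in a phase with anchor $a$, then
\[
F(w)\ge\kappa+\Phi(w)-\Phi(a)-3x_w .
\]
\end{lemma}

\begin{proof}
Choose $t\in[b_w,st_w)$ with $L(t)=x_w$. Since $t\ge\tau$, all VMs preceding $a$ have departed. So has $a$, because $s_a>\frac14>L(t)$. Thus every VM active at $t$ was placed in the current phase and precedes $w$. Each is unsplit, because its size is less than $\theta\le c$. Number the PMs and the nodes in the order of the phase.

\emph{Suppose $w$ is split.} Let $\ell_k$ be the load of PM $k$ at time $t$, so that $\sum_k\ell_k=x_w$. Since $w$ does not fit on PM $1$, we have $s_w>1-2\ell_1$. For $k=2,\dots,m$, choose a VM $y_k$ active on PM $k$ at time $t$. Its size is at most $\ell_k$. When it was placed, neither node of PM $k-1$ could take it. So the set $U_k$ of VMs then running on PM $k-1$ has total size greater than $1-2\ell_k$.

The sets $U_k$ are disjoint and their members precede $w$. They do not contain $a$, which is on PM $m$. By Lemma~\ref{lem:crit}(iii), their members that precede $a$ have total size at most $x_a$. All other members are counted in $F(w)$, as is $w$. Hence
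\begin{equation}
F(w)\ge m-2x_w-x_a .
\label{eq:volsplit}
\end{equation}

\emph{Suppose $w$ is unsplit.} Then no node is empty at time $t$. Let $\ell_i$ now be the load of node $i$, for $i=1,\dots,2m$. We have $s_w>\frac12-\ell_1$. For $i\ge2$, choose a VM active on node $i$ at time $t$. When it was placed, node $i-1$ had load greater than $\frac12-\ell_i$.

Add these loads for $i=2,\dots,2m-div_a$. None of the nodes $1,\dots,2m-1-div_a$ hosts $a$. Each of them is counted once, so each VM contributes at most its size to the sum. Removing the VMs that precede $a$ and adding $w$ gives
\begin{equation}
F(w)\ge m-\tfrac12div_a-x_w-x_a .
\label{eq:volunsplit}
\end{equation}

The inequality to be proved reads
\[
F(w)\ge\kappa+(m-\kappa)(div_w-div_a)-2x_w-x_a .
\]
The first two terms on the right sum to at most $m$. So it follows from~\eqref{eq:volsplit} and~\eqref{eq:volunsplit}, except when $w$ is unsplit and $a$ is split. In that case $\kappa=m-\frac14$ by Lemma~\ref{lem:crit}(i), the two terms sum to $m-\frac12$, and~\eqref{eq:volunsplit} again suffices.
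\end{proof}

\begin{theorem}
\label{thm:aff}
For every $n$, $\ \rho_{\mathrm{AFF}}(n)\le n\,(\mu/\kappa+1/\theta)$.
\end{theorem}

\begin{proof}
Assign to each phase the interval $[b_u,st_u)$ of each of its critical VMs $u$. If Step~3 ends the phase with $w$, enlarge the interval of $w$ to $[b_w,b_w+\mu)$.

These intervals cover all light times. Indeed, let $t$ be light with head $u$, and consider the phase of $u$. If $t\ge\tau$, then $u$ is critical and $t\in[b_u,st_u)$. Otherwise the phase has an anchor $a$, and $b_a\le st_a\le t<\tau=b_a+\mu$.

Let $T$ be the total length assigned to a phase with anchor $a$, and let $F$ be the total size of its VMs. There are three cases.

\emph{1) Step~3 ends the phase with its first critical VM $w$.} Then $T=\mu$ and $\mu/\kappa\le4\beta_w$. By Lemma~\ref{lem:vol},
\begin{align*}
T&\le\frac\mu\kappa\big(F+\Phi(a)-\Phi(w)+3x_w\big)\\
 &\le\frac\mu\kappa\big(F+\Phi(a)-\Phi(w)\big)+12\int_{b_w}^{st_w}L(t)\,dt .
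\end{align*}

\emph{2) Step~3 ends the phase with its second critical VM $w$.} The first critical VM $u$ has $\beta_u<\mu/(4\kappa)$, so $T\le\frac\mu\kappa(\kappa+\frac14)$. Lemma~\ref{lem:vol} and $\Phi(u)\ge x_u$ give $F(u)\ge\kappa-\Phi(a)-2\theta$. With Lemma~\ref{lem:crit}(ii),
\[
F\ge F(u)+s_w\ge\kappa+\tfrac12-5\theta+\Phi(w)-\Phi(a).
\]
Since $5\theta\le\frac14$, we obtain $T\le\frac\mu\kappa\big(F+\Phi(a)-\Phi(w)\big)$.

\emph{3) The requests run out before Step~3 ends the phase.} If the phase has no critical VM, then $T=0$. Otherwise it has exactly one, and $T<\mu/(4\kappa)\le\frac\mu\kappa F$ by Lemma~\ref{lem:crit}(ii).

Sum over the phases. The potential terms telescope to a nonpositive number, and the integrals in Case~1 are over disjoint light intervals. So the light times have total length at most
\[
\frac\mu\kappa S+12\int_{\text{light}}L(t)\,dt .
\]
At every other blocked time, $1\le L(t)/\theta$. Since $1/\theta\ge12$, we get $B\le\mu S/\kappa+TR/\theta$. The theorem follows from $S\le TR$ and~\eqref{eq:block}.
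\end{proof}

\subsection{Removing the Dependence on Lifetimes}
\label{sec:pool}

The lower bounds for greedy algorithms rely on small VMs reaching every PM. A scheduler can prevent this by making them wait while other PMs are free. Separating items by size is standard in bin packing~\cite{li2014,kamali}, and static server partitions are used in queueing~\cite{anselmi}.

Call a VM \emph{narrow} if it needs at most $\frac14$ of every resource on each node it occupies, and \emph{wide} otherwise. The \emph{Two-Pool} algorithm reserves $\lfloor m/2\rfloor$ PMs for narrow VMs and the rest for wide VMs. It starts the first waiting VM as soon as that VM fits somewhere in its own pool. It does not need to know $\mu$.

\begin{theorem}
\label{thm:pool}
For every $n$, $\ \rho_{\text{Two-Pool}}(n)\le4n/\lfloor m/2\rfloor\le12n/m$.
\end{theorem}

\begin{proof}
Let $t$ be blocked. If the head is narrow, every PM of its pool has a node on which some resource has utilization above $\frac14$. If the head is wide, every PM of its pool is nonempty and so hosts a wide VM, whose size exceeds $\frac14$. In both cases $L(t)\ge\frac14\lfloor m/2\rfloor$. Integrate over the blocked times and apply~\eqref{eq:block}.
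\end{proof}

\section{Worst-Case Performance Evaluation}
\label{sec:eval}
We now analyze the two heuristics of~\cite{spane} and complete the proof of Theorem~\ref{thm:main}. Table~\ref{tab:summary} collects the bounds.

\begin{table}[tb]
\centering
\caption{Bounds on $\rho_A(n)/n$ for $m\ge2$}
\label{tab:summary}
\renewcommand{\arraystretch}{1.7}
\begin{tabular}{|l|c|c|}
\hline
\textbf{Algorithm} & \textbf{Lower} ($n\to\infty$) & \textbf{Upper} (all $n$)\\ \hline
Balance Fit & $\mu-2$ & $2\mu+2$\\ \hline
First Fit & $\frac{\mu-1}{m-1}$ & $\frac{\mu+1+1/c}{m-1}$\\ \hline
AFF & $\frac{\mu-1}{\kappa}$ & $\frac\mu\kappa+\frac1\theta$\\ \hline
Two-Pool (not greedy) & $\frac1{8m}$ & $\frac{4}{\lfloor m/2\rfloor}$\\ \hline
\end{tabular}
\end{table}

\subsection{First Fit}

Let FF denote First Fit with the fixed order $p_1,\dots,p_m$. Its upper bound adapts an argument from the usage-time analysis of dynamic bin packing~\cite{ren,lee}, in which every lifetime is extended by about $\mu$ and each bin is compared with its predecessor.

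\begin{theorem}
\label{thm:ff}
For every $n$,
\[
\rho_{\mathrm{FF}}(n)\le\frac{n}{m-1}\min\{\mu+1+1/c,\ 2\mu+4\}.
\]
Moreover, $\liminf_{n\to\infty}\rho_{\mathrm{FF}}(n)/n\ge(\mu-1)/(m-1)$.
\end{theorem}

\begin{proof}
Let $X_k(t)$ be the total size of the VMs $j$ placed on $p_k$ with $st_j\le t<st_j+lt_j+\mu$. Then $\sum_k\int X_k=TR+\mu S\le(\mu+1)TR$.

Let $t$ be blocked and $k\ge2$, and choose a VM $y$ active on $p_k$ at time $t$. At time $st_y\in(t-\mu,t]$ it did not fit on $p_{k-1}$, and the VMs then running there are counted in $X_{k-1}(t)$. If $y$ is unsplit, then $X_{k-1}(t)>1-2s_y$. If $y$ is split, then $X_{k-1}(t)>(1-s_y)/2$ and $s_y\ge c$. In both cases
\[
1\le X_{k-1}(t)+s_y/c\quad\text{and}\quad1\le2X_{k-1}(t)+2s_y .
\]
Sum over $k=2,\dots,m$. The chosen VMs have total size at most $L(t)$. Integrating over the blocked times and applying~\eqref{eq:block} gives the upper bound.

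For the lower bound, fix $K$ and tiny $\delta_1>\dots>\delta_K>0$. Round $i$ arrives at time $i-1$. It has $m-1$ large VMs of size $1-2\delta_i$ and lifetime $1$, followed by $2m-1$ small VMs of size $\delta_i$ and lifetime $\mu$. Probes of total size $\delta_1$ follow at time $K-1$. Keeping the small VMs and probes on $p_m$ shows that $OPT=0$.

FF puts a small VM on every PM in each round, so as in Theorem~\ref{thm:offline} it starts round $i$ at $(i-1)\mu$. Each probe waits at least $(K-1)(\mu-1)$, and $TR\to K(m-1)$ as $\delta_1\to0$. Let $n\to\infty$, then $\delta_1\to0$, then $K\to\infty$.
\end{proof}

Since $\kappa>m-1$, FF does not attain the optimal coefficient of $n\mu$.

\begin{remark}
If all sizes are at least $\varepsilon$, every greedy schedule has $L(t)\ge m\varepsilon$ at blocked times, so its ratio is at most $n/(m\varepsilon)$. Under the hypotheses of Theorem~\ref{thm:offline}, the best greedy ratio on such instances is therefore $\Theta\big(\frac nm\min\{\mu,1/\varepsilon\}\big)$.
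\end{remark}

\subsection{Balance Fit}

Balance Fit (BF)~\cite{spane} is greedy and sends a split VM to the first PM that can take it. For an unsplit VM it chooses, among the PMs with room, one of largest \emph{imbalance}, and uses the less utilized node. The imbalance is the absolute difference between the utilizations of the two nodes, summed over resources. We allow any deterministic rule for ties.

\begin{theorem}
\label{thm:bf}
Every greedy algorithm $A$ has $\rho_A(n)\le(2\mu+2)n$. For $\mu\ge2$, $\ \liminf_{n\to\infty}\rho_{\mathrm{BF}}(n)/n\ge\mu-2$.
\end{theorem}

\begin{proof}
If $w$ is the head at time $t$, then $s_w+L(t)>\frac12$. Each VM is the head for at most $\mu$ time, so $B/2\le\mu S+TR$. With~\eqref{eq:block}, this proves the upper bound.

For the lower bound, fix $K$, take a large integer $q$, and put $\delta_i=4^{-i}/(2q)$. At time $0$, release $2qm$ VMs of size $\delta_0$, which fill the cluster. As in~\cite{spane}, pick one VM on each PM of the algorithm's placement. Give these VMs lifetime $2$ and the others lifetime $1$. At each time $i=1,\dots,K$, release in order
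\begin{itemize}
\item $m$ VMs of size $2\delta_i$ and lifetime $\mu-1$;
\item $m$ VMs of size $\delta_i$ and lifetime $\mu$;
\item one VM $w_i$ of size $1-2\delta_i$ and lifetime $1$.
\end{itemize}
Probes of total size $\delta_0$ follow at time $K$.

Offline, every $w_i$ goes to $p_2$ and the probes go to node $1$ of $p_1$. The picked VMs and the unsplit VMs of all rounds have total size at most $2m\delta_0$ and go to node $0$ of $p_1$. Hence $OPT=0$.

Let $t_i=1+(i-1)(\mu-1)\ge i$. We show by induction that BF begins round $i$ at time $t_i$ in the following state. Each PM hosts exactly one unsplit VM, of size $\delta_{i-1}$. The only other active VM is $w_{i-1}$, if $i>1$. All of these VMs depart at $t_i+1$.

This holds for $i=1$. In such a state every PM has imbalance $4\delta_i$, and at least $4\delta_i$ is free on its less utilized node. A VM of size $2\delta_i$ lowers the imbalance of its PM to $2\delta_i$, so these $m$ VMs go to distinct PMs. A VM of size $\delta_i$ then lowers it to $\delta_i$, so these also go to distinct PMs. The VM $w_i$ does not fit beside a VM of size $2\delta_i$, so it waits until $t_{i+1}\ge t_i+1$. At that time only the VMs of size $\delta_i$ remain, and $w_i$ starts. This is the required state for round $i+1$.

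Each probe thus waits at least $t_{K+1}-K\ge K(\mu-2)$, and $TR\to m+K$ as $q\to\infty$. Let $n\to\infty$, then $q\to\infty$, then $K\to\infty$.
\end{proof}

Balance Fit is the better heuristic on the trace studied in~\cite{spane}. In the worst case, for $\mu\ge3$ and large $n$, its ratio exceeds that of First Fit by a factor $\Theta(m)$.

\subsection{Proof of the Main Result}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The estimates in the proof of Theorem~\ref{thm:greedy} do not depend on the algorithm, so they give the lower bound in (a). The upper bound in (a) follows from Theorems~\ref{thm:aff} and~\ref{thm:ff}.

For $n\ge18m$ and $m\ge2$ we have $n-m-5\ge\frac45n$. So (c) follows from Theorems~\ref{thm:all} and~\ref{thm:pool}.

The upper bound in (b) follows from Theorem~\ref{thm:ff}, since $(2\mu+4)/(m-1)\le12\mu/m$. If $\mu\ge4$, letting $\varepsilon\to0$ in Theorem~\ref{thm:offline} gives $G(n)\ge n\mu/(8m)$. If $\mu<4$, then $G(n)\ge H(n)\ge n/(10m)\ge n\mu/(40m)$.
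\end{proof}

\section{Related Work}

\subsection{Dynamic VM Scheduling Problem}
The closest work is that of Chan et al.~\cite{spane}, from which we take the model and the metric. Sheng et al.~\cite{sheng} studied multi-NUMA placement by reinforcement learning, with the goal of admitting as many VMs as possible.

Coffman, Garey and Johnson~\cite{coffman} introduced dynamic bin packing, where bins are unlimited and no item waits. Li, Tang and Cai~\cite{li2014,li2016} studied the total usage time of the bins and proved lower bounds linear in $\mu$ for Any Fit algorithms. Kamali and L\'opez-Ortiz~\cite{kamali} extended the lower bound $\mu$ to all deterministic online algorithms. They also introduced Move To Front, which, like AFF, changes the order in which bins are tried. Ren et al.~\cite{ren} proved the ratio $\mu+3$ for First Fit. Murhekar et al.~\cite{murhekar} and Lee and Tang~\cite{lee} treated vector demands. For usage time, separating items by size does not remove the dependence on $\mu$. Theorem~\ref{thm:pool} shows that it does for the wait-time gap.

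\subsection{Queueing with Resource Demands}
Blocking by the first request in a queue is well known in stochastic models of jobs that need several servers. Grosof et al.~\cite{grosof} studied stability under first-come-first-served scheduling, and Hong and Wang~\cite{hong} bounded mean waiting times. Psychas and Ghaderi~\cite{psychas} studied the throughput of non-preemptive VM scheduling. Anselmi and Doncel~\cite{anselmi} partitioned servers statically among job classes. These results assume random arrivals and service times, whereas ours concern worst-case request sets.

\section{Conclusion}
For DVAMP with $m\ge2$ PMs and a splitting threshold of at most one node's capacity, the normalized optimality gap grows linearly in the number of requests. For $n\ge18m$ its optimal order is $n\mu/m$ for greedy algorithms and $n/m$ for general online algorithms. Among greedy algorithms, as $n$ and then $\mu$ grow, the optimal coefficient of $n\mu$ is $1/m$ or $1/(m-\frac14)$, the latter exactly when an unsplit VM can come arbitrarily close to filling a node. We have not determined the additive term in Theorem~\ref{thm:main}(a) or the exact constant in Theorem~\ref{thm:main}(c).

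\end{document}
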